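# A short proof of the central limit theorem for delta sequence estimators of spot volatility

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Mancini, Mattiussi and Renò on the consistency and stable asymptotic mixed normality of spot volatility estimators based on delta sequences. The price is a Brownian semimartingale with càdlàg coefficients, observed without noise at deterministic times with mesh $O(1/n)$. As in the original, the central limit theorem requires negligible bias and discretization errors and a regularity condition on the sampling times. One second-moment estimate reduces the problem to two weighted sums of independent chi-square variables. No martingale central limit theorem is used, and four of the original hypotheses are dropped. Three points in those hypotheses have to be made precise: the range of the Lipschitz condition, the sampling near the estimation time, and the weights on the two sides of a jump. We give counterexamples to the weakest reading of the first two, and show that our reading of the third is necessary.

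**Keywords** Spot volatility · High-frequency data · Delta sequences · Stable convergence · Irregular sampling

**Mathematics Subject Classification (2010)** 60F05 · 91G70

**JEL Classification** C13 · C14 · C22

## 1 Introduction

The variance of an asset price at a given instant is usually estimated by a weighted sum of nearby squared returns. The weights may come from a rolling window (Foster and Nelson [7]), from a kernel (Fan and Wang [4], Kristensen [12]), or from Fejér summation (Malliavin and Mancino [13]). Mancini, Mattiussi and Renò [14] treat such weights together as delta sequences. Their main result, [14, Theorem 2.7], gives consistency and a stable central limit theorem (CLT), allowing for leverage and uneven sampling.

The proof in [14] verifies the four conditions of the stable martingale limit theorem in Jacod and Shiryaev [10, Theorem IX.7.28]. It expands the conditional variances term by term, bounds eighth moments, and relies on a six-part lemma proved in an online appendix. Other proofs concern particular weights and equally spaced data. Alvarez et al. [2] treat a one-sided flat window with a martingale CLT. Jacod and Protter [9, Sect. 13.3] treat left and right flat windows, and Figueroa-López and Wu [6] extend their method to two-sided kernels. These three works take the volatility to be an Itô semimartingale and also reach the optimal bandwidth, which lies outside the theorem considered here. In a model without leverage, Figueroa-López and Li [5] use the Lindeberg–Feller theorem.

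Our purpose is to prove the theorem of [14] with the classical CLT for independent variables. We replace the volatility by one value to the left of the estimation time and one value to the right. The resulting error is a sum of orthogonal terms, so it vanishes as soon as the volatility is càdlàg, and no rate is needed. What remains are two sums of independent variables with deterministic weights. They involve the Brownian motion only on a shrinking window, which makes their convergence stable.

The ingredients are known. Local variance estimators are compared with squared Brownian increments multiplied by a frozen volatility in Jacod and Todorov [11], in [9], and in Bollerslev et al. [3]. Asymptotic independence as a source of stability goes back to Rényi [16]; see Aldous and Eagleson [1]. Cutting a window out of the Brownian path is a device used around jump times in Jacod [8] and in [9], and a related conditioning argument appears in [2, Lemma 8]. Our contribution is to arrange these ideas so that general weights, uneven sampling, leverage and both sides of the estimation time are handled by a single estimate.

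Section 2 states the theorem, together with a necessary and sufficient condition for the stochastic error to have a given mixed normal limit. Section 3 compares our assumptions with those of [14] and shows that the printed statement fails under their weakest reading. Section 4 concludes. The proofs are in Appendix A and use no result from [14].

## 2 Spot volatility estimation with càdlàg coefficients

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathrm P)$ satisfying the usual conditions, and fix $\bar t\in[0,T]$. The letter $C$ denotes a constant that does not depend on $n$ or $i$ and may change from line to line.

**Assumption 2.1** (i) The log-price satisfies $dX_t=\mu_t\,dt+\sigma_t\,dW_t$, where $W$ is a standard $(\mathcal F_t)$-Brownian motion and $\mu,\sigma$ are adapted and càdlàg.

(ii) It is observed at deterministic times $0=t_0<\dots<t_n=T$. With $\Delta_i=t_i-t_{i-1}$ and $\overline\Delta_n=T/n$, we have $\max_i\Delta_i\le C\overline\Delta_n$.

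Write $I_i=(t_{i-1},t_i]$ and $\Delta X_i=X_{t_i}-X_{t_{i-1}}$. Given Borel functions $f_n$, set equal to zero outside their domain, the estimator is

$$\widehat\sigma^2_{n,f}(\bar t)=\sum_{i=1}^n f_n(t_{i-1}-\bar t)(\Delta X_i)^2 .$$

Let $\psi_f^-=\lim_n\int_{x<0}f_n(x)\,dx$ and $\psi_f^+=1-\psi_f^-$. For a function or process $A$ with one-sided limits at $\bar t$, put

$$A^\star_{\bar t}=\psi_f^-A_{\bar t-}+\psi_f^+A_{\bar t+}.$$

Here and throughout, terms referring to the left of $0$ or to the right of $T$ are omitted. We also set

$$r_n=\sqrt{f_n(0)\overline\Delta_n},\qquad g_n(s)=\frac{f_n^2(s-\bar t)}{f_n(0)},$$

$$R_n=\int_0^Tf_n(s-\bar t)\sigma_s^2\,ds-(\sigma^2)^\star_{\bar t},\qquad
\eta_n=\sum_{i=1}^n\int_{I_i}|f_n(s-\bar t)-f_n(t_{i-1}-\bar t)|\,ds .$$

**Assumption 2.2** We have $0<f_n(0)\to\infty$ and $r_n\to0$, and

(i) $\sup_x|f_n(x)|\le Cf_n(0)$;

(ii) $R_n=o_p(1)$;

(iii) for some constant $c_f$, $\int_0^Tg_n(s)\varphi(s)\,ds\to c_f\varphi^\star_{\bar t}$ for $\varphi(s)=1$ and for $\varphi(s)=(s-\bar t)^2$;

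(iv) $\eta_n\to0$.

The next assumption serves only to identify the asymptotic variance. It involves the quadratic variation of time of Mykland and Zhang [15].

**Assumption 2.3** The limit $H(t)=\lim_n\overline\Delta_n^{-1}\sum_{t_i\le t}\Delta_i^2$ exists, and

$$|H'(t_i)-\Delta_i/\overline\Delta_n|\le C\Delta_i\quad\text{whenever $H$ is differentiable at $t_i$.}\tag{2.1}$$

Moreover:

(a) $H'$, on the set where it exists, has finite one-sided limits at $\bar t$, and some fixed neighborhood of $\bar t$ contains only $o(r_n^{-2})$ sampling times at which $H$ is not differentiable.

(b) If $0<\bar t<T$ and $H'\sigma^4$ jumps at $\bar t$ with positive probability, then $\int_{\bar t}^Tg_n(s)\,ds\to c_f\psi_f^+$.

We write $Z_n\xrightarrow{\mathcal L-(s)}\mathbf{MN}(0,V)$ if $\mathrm E[UF(Z_n)]\to\mathrm E[UF(\sqrt V N)]$ for every bounded $\mathcal F$-measurable $U$ and every bounded continuous $F$. Here $N$ is standard normal and independent of $\mathcal F$, on an extension of the space.

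**Theorem 2.4** *Under Assumptions 2.1 and 2.2,*

$$\widehat\sigma^2_{n,f}(\bar t)\xrightarrow{\ \mathrm P\ }(\sigma^2)^\star_{\bar t}.$$

*If also Assumption 2.3 holds, $R_n=o_p(r_n)$ and $\eta_n=o(r_n)$, then*

$$\frac{\widehat\sigma^2_{n,f}(\bar t)-(\sigma^2)^\star_{\bar t}}{\sqrt{f_n(0)\overline\Delta_n}}\xrightarrow{\mathcal L-(s)}\mathbf{MN}\big(0,\,2c_f(H'\sigma^4)^\star_{\bar t}\big).$$

The theorem rests on the identity

$$\widehat\sigma^2_{n,f}(\bar t)-(\sigma^2)^\star_{\bar t}=R_n+D_n+r_nZ_n,\tag{2.2}$$

where, with the deterministic weights $a_i=f_n(t_{i-1}-\bar t)\Delta_i/r_n$,

$$D_n=\sum_{i=1}^n\int_{I_i}\big(f_n(t_{i-1}-\bar t)-f_n(s-\bar t)\big)\sigma_s^2\,ds,\qquad
Z_n=\sum_{i=1}^n\frac{a_i}{\Delta_i}\Big((\Delta X_i)^2-\int_{I_i}\sigma_s^2\,ds\Big).$$

The behavior of $Z_n$ can be described without any assumption on $H$. Put

$$v_n^-=\sum_{i:\,t_i\le\bar t}a_i^2,\qquad v_n^+=\sum_{i:\,t_i>\bar t}a_i^2,\qquad V_n=v_n^-\sigma^4_{\bar t-}+v_n^+\sigma^4_{\bar t}.$$

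**Proposition 2.5** *Under Assumptions 2.1 and 2.2, $Z_n=O_p(1)$. Moreover, for a random variable $V\ge0$, we have $Z_n\xrightarrow{\mathcal L-(s)}\mathbf{MN}(0,2V)$ if and only if $V_n\to V$ in probability.*

*Remark 2.6* (On the discretization error) If $f_n$ is Lipschitz with constant $L_n$, then $\eta_n\le CL_n\overline\Delta_n$. The condition $L_n\sqrt{\overline\Delta_n/f_n(0)}\to0$ of [14] therefore gives $\eta_n=o(r_n)$. If instead $f_n$ has total variation $O(f_n(0))$, then $\eta_n=O(r_n^2)$. This covers all kernels of bounded variation, including the indicator kernel.

## 3 Relation to the original assumptions

Assumption 2.1 and the part of Assumption 2.3 up to (2.1) are contained in [14, Assumptions 2.1 and 2.2]. Assumption 2.2(i) is [14, Assumption 2.4(i)], and (ii) is [14, (2.4)]. Part (iii) is [14, (2.5)] for the two admissible volatilities $\sigma_s=1$ and $\sigma_s=|s-\bar t|$.

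Four hypotheses of [14] are not used: the moment bound [14, (2.1)] on the increments of $\sigma$, the fourth-power condition [14, (2.6)], the tail bound [14, (2.7)], and the alternative on the sign of $f_n$ in [14, Assumption 2.4(ii)]. Smoothness of $\sigma$ matters only when one verifies the bias condition $R_n=o_p(r_n)$, which both theorems assume.

Three points need comment. In the examples, $T=1$, $X=W$, and $k_n(x)=n^{1/4}(1-n^{1/4}|x|)^+$. This sequence meets all the requirements of [14], with $L_n=n^{1/2}$ and $c_f=2/3$.

### 3.1 The Lipschitz condition

In [14, Assumption 2.4(ii)], $f_n$ is required to be Lipschitz near $0$, whereas [14, Lemma A.1(i)] is stated for Lipschitz functions. Just after that assumption, the theorem is also asserted under the weaker conditions $\eta_n\to0$ for consistency and $\eta_n=o(r_n)$ for the CLT. We prove this more general version, which contains the Lipschitz case by Remark 2.6. A Lipschitz condition near $0$ alone is not enough.

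*Example 1* (Irregular tails) Let $t_i=i/n$ and $\bar t=1/2$. Obtain $f_n$ from $k_n$ by adding $1$ at every rational $x$ with $|x|>1/4$. No integral changes, the tails stay bounded, and $f_n=k_n$ on $[-1/4,1/4]$. But the estimator gains the term $\sum_{|t_{i-1}-1/2|>1/4}(\Delta W_i)^2$, so it converges to $3/2$ instead of $1$.

The only obstruction here is $D_n$. Suppose that $f_n$ is $L_n$-Lipschitz on a fixed ball around $0$, with $L_n$ as in Remark 2.6, and uniformly bounded outside that ball. Then the third quantity in (A.1) below is $O(L_n\overline\Delta_n+1/f_n(0)+r_n^2)$ and still vanishes. The proof of Proposition 2.5 uses $\eta_n$ nowhere else. Hence both conclusions of Theorem 2.4 hold for $\widehat\sigma^2_{n,f}(\bar t)-D_n$, with the conditions on $\eta_n$ omitted.

### 3.2 The sampling times

The one-sided limits in Assumption 2.3(a) are implicit in the expression $(H'\sigma^4)^\star_{\bar t}$. The rest of (a) is automatic if $H$ has finitely many points of nondifferentiability near $\bar t$, as for equally spaced data and in the uneven example of [14]. It cannot simply be omitted, because (2.1) says nothing at such points.

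*Example 2* (Sampling at corners of $H$) Let $f_n=k_n$, let $\bar t\in(0,1)$ be irrational, and let $(q_k)$ enumerate the rationals in $(0,1)$. Put

$$\lambda(t)=c\Big(1+\sum_{k:\,q_k\le t}2^{-k}(1-q_k)\Big),$$

with $c$ chosen so that $\int_0^1ds/\lambda(s)=1$. Define $s_i$ by $\int_0^{s_i}ds/\lambda(s)=i/n$. For large $n$, choose rational $t_i$ within $n^{-2}$ of $s_i$, keeping $t_0=0$ and $t_n=1$.

Then $n\Delta_i$ is within $2/n$ of $[\lambda(s_{i-1}),\lambda(s_i)]$, so $H(t)=\int_0^t\lambda(s)\,ds$. This function is not differentiable at any interior sampling time. At $t_n=1$, (2.1) holds because $\lambda(1)-\lambda(t)\le c(1-t)$.

Now delete every second sampling time within $n^{-1/4}$ of $\bar t$, and insert equally many new rational times in $(0,\bar t/2)$. Only $O(n^{3/4})$ intervals are affected, so $H$ is unchanged and (2.1) still holds. However, the spacings near $\bar t$ have doubled, and Lemma A.1 gives $V_n\to2c_fH'(\bar t)$. Since $R_n=0$ for large $n$ and $\eta_n=O(r_n^2)$, Proposition 2.5 yields twice the variance stated in [14].

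### 3.3 A jump at the estimation time

Assumption 2.3(b) is [14, (2.5)] for the volatility equal to $0$ before $\bar t$ and to $1$ from $\bar t$ on. This volatility satisfies [14, (2.1)] with exponent $\Gamma=0$. If only $\Gamma>0$ is admitted, then $\sigma$ almost surely has no jump at $\bar t$, and (b) is void unless $H'$ jumps there.

On either reading, no valid case is lost. By Proposition 2.5 and (A.5) below, (b) is necessary for the stated CLT when its other hypotheses hold.

## 4 Conclusions

For càdlàg volatility and deterministic sampling, the stochastic error of a delta sequence estimator is asymptotically a combination of two weighted chi-square sums. The theorem of [14], with its hypotheses read as in Sect. 3, follows from this fact and a deterministic computation of the variance. We have not treated microstructure noise, price jumps, or bandwidths at which the bias contributes to the limit.

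## Appendix A: Proofs

Assumptions 2.1 and 2.2 are in force, and $\|\cdot\|_p$ is the $L^p(\mathrm P)$ norm. Besides the Itô isometry and the Burkholder–Davis–Gundy (BDG) inequality for fourth moments, we use three standard facts.

- *Lyapunov's theorem.* Row sums of independent centered variables converge in law to $\mathbf N(0,v)$ if their variances tend to $v\ge0$ and the sums of the fourth moments tend to $0$.
- *Lévy's theorem.* If $\sigma$-fields $\mathcal G_n$ increase and generate $\mathcal G$, then $\mathrm E[U|\mathcal G_n]\to\mathrm E[U|\mathcal G]$ in $L^1$ for integrable $U$.
- *Stable Slutsky lemma* ([1], [9, Sect. 2.2.1]). If $S_n\to S$ stably and $A_n\to A$ in probability, then $\Phi(A_n,S_n)\to\Phi(A,S)$ stably for continuous $\Phi$.

We first choose a window that carries almost all the squared weights. By Assumption 2.2(iii), $\kappa_n=\int_0^T(s-\bar t)^2g_n(s)\,ds\to0$. Put

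$$\delta_n=\frac1n+\sup_{m\ge n}\kappa_m^{1/4},$$

so that $\delta_n\downarrow0$ and $\kappa_n/\delta_n^2\to0$. Define the index sets, which depend on $n$,

$$J^-=\{i:I_i\subset(\bar t-\delta_n,\bar t)\},\qquad J^+=\{i:I_i\subset(\bar t,\bar t+\delta_n)\},$$

and let $J^0$ contain the remaining indices. Finally, put $b_i=\int_{I_i}g_n(s)\,ds$ and $\ell_i=\Delta_i/\overline\Delta_n\le C$.

**Lemma A.1** *We have*

$$\max_i(a_i^2+b_i)\le Cr_n^2,\qquad\sum_i(a_i^2+b_i)\le C,\qquad\sum_i|a_i^2-\ell_ib_i|\to0,\qquad\sum_{i\in J^0}(a_i^2+b_i)\to0.\tag{A.1}$$

*Proof* Note that $a_i^2=\ell_i\Delta_ig_n(t_{i-1})$. Assumption 2.2(i) gives

$$g_n\le Cf_n(0),\qquad|g_n(s)-g_n(t_{i-1})|\le C|f_n(s-\bar t)-f_n(t_{i-1}-\bar t)|.$$

This proves the first claim and bounds the third quantity by $C\eta_n$. It then suffices to prove the other two claims for the $b_i$. The sum $\sum_ib_i=\int_0^Tg_n(s)\,ds$ converges by Assumption 2.2(iii). Apart from at most three intervals containing $\bar t$ or $\bar t\pm\delta_n$, every $I_i$ with $i\in J^0$ lies in $\{|s-\bar t|>\delta_n\}$. Hence $\sum_{J^0}b_i\le\kappa_n/\delta_n^2+Cr_n^2\to0$. □

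The variables $G_i=(W_{t_i}-W_{t_{i-1}})/\sqrt{\Delta_i}$ are independent and standard normal. Put

$$S_n^\pm=\sum_{i\in J^\pm}a_i(G_i^2-1).$$

By (A.1), $\mathrm E[(S_n^\pm)^2]=2v_n^\pm+o(1)$ is bounded.

**Lemma A.2** *We have $Z_n=\sigma^2_{\bar t-}S_n^-+\sigma^2_{\bar t}S_n^++o_p(1)$.*

*Proof* Truncating $\mu$ and $\sigma$ at $\pm m$ leaves $Z_n$, $\sigma_{\bar t-}$ and $\sigma_{\bar t}$ almost surely unchanged on the event $\{\sup_t(|\mu_t|\vee|\sigma_t|)\le m\}$. The probability of this event tends to $1$ as $m\to\infty$, so we may assume that $\mu$ and $\sigma$ are bounded.

*Removing the drift.* Let $Y_i=\Delta_i^{-1/2}\int_{I_i}\sigma_s\,dW_s$, and let $Z_n'$ be $Z_n$ with $(\Delta X_i)^2/\Delta_i$ replaced by $Y_i^2$. We have $|\Delta X_i/\sqrt{\Delta_i}-Y_i|\le C\sqrt{\Delta_i}$ and $\|Y_i\|_2\le C$. The Cauchy–Schwarz inequality, applied on $J^-\cup J^+$ and on $J^0$, and (A.1) give

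$$\|Z_n-Z_n'\|_1\le C\sum_i|a_i|\sqrt{\Delta_i}\le C\Big(2\delta_n\sum_ia_i^2\Big)^{1/2}+C\Big(T\sum_{i\in J^0}a_i^2\Big)^{1/2}\longrightarrow0.$$

*Freezing the volatility.* Let $u_n=(\bar t-\delta_n)\vee0$. Put $\theta_i=\sigma_{u_n}$ for $i\in J^-$, $\theta_i=\sigma_{\bar t}$ for $i\in J^+$, and $\theta_i=0$ for $i\in J^0$. In each case $\theta_i$ is $\mathcal F_{t_{i-1}}$-measurable, and

$$Z_n'-\sigma^2_{u_n}S_n^--\sigma^2_{\bar t}S_n^+=\sum_ia_i\xi_i,\qquad\xi_i=Y_i^2-\theta_i^2G_i^2-\frac1{\Delta_i}\int_{I_i}(\sigma_s^2-\theta_i^2)\,ds.$$

The Itô isometry gives $\mathrm E[\xi_i|\mathcal F_{t_{i-1}}]=0$, so the $\xi_i$ are orthogonal. Let $\rho_i=\sup_{s\in I_i}|\sigma_s-\theta_i|$. Since $Y_i\pm\theta_iG_i=\Delta_i^{-1/2}\int_{I_i}(\sigma_s\pm\theta_i)\,dW_s$, the Hölder and BDG inequalities yield

$$\|\xi_i\|_2\le\|Y_i-\theta_iG_i\|_4\,\|Y_i+\theta_iG_i\|_4+C\|\rho_i\|_2\le C\|\rho_i\|_4.$$

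We always have $\rho_i\le C$. For $i\in J^-\cup J^+$, we also have

$$\rho_i\le\gamma_n:=\sup_{u_n\le s<\bar t}|\sigma_s-\sigma_{u_n}|+\sup_{\bar t\le s\le(\bar t+\delta_n)\wedge T}|\sigma_s-\sigma_{\bar t}|.$$

As $\sigma$ is càdlàg and bounded, $\gamma_n\to0$ pathwise and in $L^4$. By (A.1),

$$\Big\|\sum_ia_i\xi_i\Big\|_2^2=\sum_ia_i^2\|\xi_i\|_2^2\le C\|\gamma_n\|_4^2\sum_ia_i^2+C\sum_{i\in J^0}a_i^2\longrightarrow0.\tag{A.2}$$

Finally, $(\sigma^2_{u_n}-\sigma^2_{\bar t-})S_n^-=o_p(1)$, because $S_n^-$ is bounded in $L^2$. □

*Proof of Proposition 2.5* Lemma A.2 shows that $Z_n=O_p(1)$.

Suppose first that $v_n^\pm\to v^\pm$. The sums $S_n^-$ and $S_n^+$ are independent, and $\sum_ia_i^4\le Cr_n^2\to0$. By Lyapunov's theorem, $S_n=(S_n^-,S_n^+)$ converges in law to a pair $S$ of independent centered normal variables with variances $2v^-$ and $2v^+$.

Let $\mathcal G_n$ be generated by the increments of $W$ over intervals disjoint from $(\bar t-\delta_n,\bar t+\delta_n)$. These $\sigma$-fields increase. By continuity of $W$, they generate $\mathcal G=\sigma(W_t:t\le T)$. The pair $S_n$ is $\mathcal G$-measurable and independent of $\mathcal G_n$. So for bounded $\mathcal F$-measurable $U$ and bounded continuous $F$, Lévy's theorem gives

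$$\mathrm E[UF(S_n)]-\mathrm E[U]\,\mathrm E[F(S_n)]=\mathrm E\big[\big(\mathrm E[U|\mathcal G]-\mathrm E[U|\mathcal G_n]\big)F(S_n)\big]\longrightarrow0.$$

Thus $S_n\to S$ stably, with $S$ independent of $\mathcal F$. Lemma A.2 and the stable Slutsky lemma now give

$$Z_n\xrightarrow{\mathcal L-(s)}\mathbf{MN}(0,2V'),\qquad V'=v^-\sigma^4_{\bar t-}+v^+\sigma^4_{\bar t}=\lim_nV_n.\tag{A.3}$$

In general, the $v_n^\pm$ are bounded, so every subsequence has a further subsequence along which (A.3) holds. If $V_n\to V$ in probability, then each such $V'$ equals $V$ almost surely, and the whole sequence $(Z_n)$ has the stated limit. Conversely, suppose that $(Z_n)$ has this limit. Taking $F=\cos$ gives $\mathrm E[Ue^{-V'}]=\mathrm E[Ue^{-V}]$ for all bounded $U$. Hence each $V'$ equals $V$ almost surely, and $V_n\to V$ in probability. □

*Proof of Theorem 2.4* We have $|D_n|\le\eta_n\sup_t\sigma_t^2$ and $Z_n=O_p(1)$, so consistency follows from (2.2). Under the additional hypotheses, $R_n+D_n=o_p(r_n)$. By Proposition 2.5, it remains to show that $V_n\to c_fA^\star_{\bar t}$, where $A=H'\sigma^4$.

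By (2.1) and Assumption 2.3(a), $\ell_i\to H'(\bar t\pm)$ uniformly over those $i\in J^\pm$ for which $H$ is differentiable at $t_i$. Over the other $i\in J^\pm$, the $b_i$ sum to $o(r_n^{-2})\,O(r_n^2)=o(1)$. Put $m_n^-=\int_0^{\bar t}g_n(s)\,ds$ and $m_n^+=\int_{\bar t}^Tg_n(s)\,ds$. Then (A.1) gives

$$v_n^\pm=\sum_{i\in J^\pm}\ell_ib_i+o(1)=H'(\bar t\pm)\,m_n^\pm+o(1).$$

Hence, pathwise,

$$V_n=m_n^-A_{\bar t-}+m_n^+A_{\bar t+}+o(1).\tag{A.4}$$

If $\bar t\in\{0,T\}$, only one term is present, and Assumption 2.2(iii) with $\varphi=1$ gives the claim. If $0<\bar t<T$, the same assumption gives $m_n^-+m_n^+\to c_f$, and therefore

$$V_n-c_fA^\star_{\bar t}=(m_n^+-c_f\psi_f^+)(A_{\bar t+}-A_{\bar t-})+o(1).\tag{A.5}$$

This tends to $0$ almost surely by Assumption 2.3(b). □
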